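# CrowdAnchor: A Memory Threshold for Gold Tasks under Zero-Mean Gaussian Drift of Worker Reliability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agreement among workers cannot distinguish a crowd from its mirror image, in which honest and malicious workers have traded places. Systems for workers whose reliability drifts therefore keep inserting gold tasks. We ask when they can stop.

We consider a fixed panel of independent workers and binary tasks with independent uniform labels. The log-odds that worker $i$ is correct follows a zero-mean stationary Gaussian fractional ARMA process, with known parameters and memory exponent $d_i\in[0,1/2)$. We prove a threshold at $\sum_i d_i^2=2$. Below it, at every task rate, any method with a vanishing fraction of gold tasks has average error tending to $1/2$. Above it, if tasks arrive fast enough, a fixed number of initial gold tasks suffices forever: after a warm-up, an online algorithm matches on each task, with probability $1-\varepsilon$, the vote of an oracle that knows all current error rates. The case of equality is left open.

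## 1. INTRODUCTION

Crowd workers tire, learn and cheat, so their error rates change over time. CrowdSelect, by Qiu et al. [18], addresses this in three ways. It predicts error rates with an ARMA model, it reverses the answers of workers who are usually wrong, and it scores workers against the crowd's own fused answers. Because this self-assessment may wander from the truth, it also tests workers periodically on gold tasks, whose labels are known.

Gold tasks require the expert effort that crowdsourcing is meant to save. Yet they supply something that answers alone cannot. Replacing every label by its opposite and every error rate $p$ by $1-p$ leaves the distribution of the answers unchanged. Existing analyses remove this ambiguity by assuming that the crowd is better than random [5, 13, 16]. That assumption fails in the regime that motivates CrowdSelect, where most workers may be malicious at a given time.

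With fixed error rates, the ambiguity has to be resolved only once. With drifting error rates, the requester may slip into the mirror image at any moment and then reverse every later label. The goal of this paper is to decide whether a crowd, once calibrated, can keep itself calibrated forever.

We study independent workers with no permanent bias toward honesty. Each worker's log-odds of being correct is a zero-mean stationary Gaussian fractional ARMA process with known parameters. Its memory exponent $d_i$ is $0$ for ordinary ARMA and positive when correlations decay like $s^{2d_i-1}$. All workers answer all tasks, and labels are independent and uniform. We prove the following.

- **If $\sum_i d_i^2<2$, gold tasks are needed at a positive rate.** Otherwise no method does asymptotically better than guessing, even if it sees all answers first and then chooses adaptively which labels to reveal.
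- **If $\sum_i d_i^2>2$ and tasks arrive fast enough, finitely many gold tasks suffice.** Our online algorithm, *CrowdAnchor*, then stays close to oracle accuracy over an unlimited horizon.

The threshold does not depend on the ARMA coefficients or on the size of the drift. In this model, periodic gold testing is unavoidable for ARMA workers, however many are hired, and for every panel of at most eight workers. Nine workers with long enough memory can do without it.

Section 2 outlines the approach. Section 3 presents the model and the theorems. Section 4 presents and analyzes CrowdAnchor, and Section 5 proves the lower bound. We discuss related work in Section 6 and conclude in Section 7.

## 2. OVERALL APPROACH

The following count is only intuition, but it explains the threshold. Suppose the requester knows the workers' log-odds on two adjacent stretches of $n$ tasks, each up to a common sign, and must decide how to join them. For Gaussian processes, the Bhattacharyya coefficient between the two choices is $e^{-I}$, where $I$ is the mutual information between the stretches. Worker $i$ contributes about $\frac12d_i^2\log n$ to $I$. Put

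$$\kappa=\tfrac12\sum_i d_i^2 .$$

A reversal at a given place then escapes notice with probability about $n^{-\kappa}$, and there are $n$ places where it may occur.

For $\kappa>1$ we use *multi-scale repair*. Short stretches are decoded up to sign and merged into longer ones, and each join is retested on the data that surrounds it. The difficulty is that these tests use data decoded at lower scales, with errors.

For $\kappa<1$ we use *hidden cuts*. We modify the process so that its values on a random interval are independent of the rest. The labels in that interval are then impossible to infer. We show that the modified process can be made arbitrarily close to the true one in total variation.

## 3. WORKER MODEL AND MAIN RESULTS

### 3.1 Overall framework and notations

Worker $i\in\{1,\dots,N\}$ has a *weight* $w_i(s)$ at each real time $s$. The $w_i$ are independent, centered, stationary Gaussian processes with covariances

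$$r_i(s)=\int_{\mathbb R}\cos(\omega s)\,|\omega|^{-2d_i}h_i(\omega)\,d\omega,\qquad 0\le d_i<\tfrac12. \tag{1}$$

Here $h_i$ is an even rational function that is finite and positive on $\mathbb R$ and vanishes at infinity. These are continuous-time fractional ARMA processes [21]. The density in (1) is $O(\omega^{-2})$, so $\mathbb E(w_i(s)-w_i(0))^2=O(|s|)$. Hence the paths are locally Hölder of every order below $1/2$.

Task $t=1,2,\dots$ is posted at time $t/\lambda$. The labels $Z_t\in\{-1,1\}$ are uniform, and independent of each other and of the weights. Randomly negating the questions, as in [18], produces uniform labels. Worker $i$ answers

$$Y_{it}=Z_t\,\mathrm{sign}\big(w_i(t/\lambda)+\zeta_{it}\big),$$

where the $\zeta_{it}$ are independent standard logistic variables. Thus the error rate $p_i^t$ satisfies $w_i(t/\lambda)=\log\frac{1-p_i^t}{p_i^t}$. The best rule for someone who knows the weights is the *oracle vote* $\mathrm{sign}\sum_iw_i(t/\lambda)Y_{it}$.

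**Table 1: Notations**

| Notation | Description |
|---|---|
| $N$, $T$ | Numbers of workers and of tasks |
| $\lambda$ | Tasks per unit time |
| $w_i$, $p_i^t$ | Weight and error rate of worker $i$ |
| $d_i$ | Memory exponent of worker $i$ |
| $\kappa$ | $\frac12\sum_id_i^2$ |
| $Z_t$, $Y_{it}$ | Label of task $t$, and worker $i$'s answer |

We write $C$ for constants that may change from line to line, and $\asymp$ for equality up to constant factors.

### 3.2 The threshold

**Theorem 3.1.** *In the model of Section 3.1, suppose $\sum_id_i^2>2$. For every $\varepsilon>0$ there are $g$, $s_0$ and $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, a randomized online algorithm has the following guarantee. It is given the model parameters and the labels $Z_1,\dots,Z_g$. At each task $t\ge\lambda s_0$, with probability at least $1-\varepsilon$, it estimates all $p_i^t$ within $\varepsilon$ and outputs the oracle vote.*

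**Theorem 3.2.** *In the model of Section 3.1, suppose $\sum_id_i^2<2$. For every $\lambda>0$ and $\varepsilon>0$ there is $\alpha>0$ such that the following holds for every $T$. Any algorithm that sees all answers to $T$ tasks, and adaptively queries at most $\alpha T$ true labels, mislabels at least $(\frac12-\varepsilon)T$ tasks in expectation.*

For workers with a common exponent $d>0$, the critical panel size is therefore $2/d^2$. The theorems also give a criterion for worker selection. Whether a budget can buy a fixed panel above the threshold is a knapsack problem in which worker $i$ has value $d_i^2$.

### 3.3 Standard tools

**Fact 1** (Widom [22]). *Let $f(\omega)=|2\sin(\omega/2)|^{2a}u(\omega)$, where $|a|<1/2$ and $u$ is positive and $C^2$ on the circle. The $n\times n$ Toeplitz matrices of $f$ satisfy, for $n\ge0$,*

$$\det T_n(f)\asymp \exp\Big(\frac n{2\pi}\int_{-\pi}^{\pi}\log f\Big)\,(1+n)^{a^2}.$$

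**Fact 2.** *Let $\xi_1,\dots,\xi_n$ be jointly Gaussian families. Let $\rho_{jk}$ be the largest correlation between a linear functional of $\xi_j$ and one of $\xi_k$. Let $F_j$ be a function of $\xi_j$ and of its own independent noise.*

*(a) For $j\ne k$, $|\mathrm{Cov}(F_j,F_k)|\le\rho_{jk}\|F_j\|_2\|F_k\|_2$* [11].

*(b) If $F_j\ge0$ and $\sum_{k\ne j}\rho_{jk}\le q-1$ for all $j$, then $\mathbb E\prod_jF_j\le\prod_j\|F_j\|_q$* [6].

The hypothesis of (b) makes the covariance at most $q$ times its block-diagonal part, which is the condition in [6]. Noise and infinite families are handled by conditional expectation and martingale convergence.

**Fact 3** (see [11]). *A mean-zero quadratic form $H$ in centered Gaussian variables has $\mathbb EH^8\le C(\mathrm{Var}\,H)^4$. If $\mathrm{Var}\,H\le1/8$, then $\mathbb Ee^H\le2$.*

**Fact 4.** *Let $F$ be integrable and $|a|<1/2$. If $|F^{(k)}(\omega)|\le C_k|\omega|^{2a-k}$ for all $k\ge0$ and $\omega\neq0$, then the $j$-th derivative of the Fourier transform of $F$ is $O(|s|^{-1-2a-j})$ for $s\ne0$.*

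Indeed, by integration by parts, the smooth dyadic piece of $F$ at $|\omega|\asymp2^m$ contributes $O(2^{m(1+2a+j)}(1+2^m|s|)^{-k})$ for every $k$. Summing over $m$ gives the bound.

## 4. TRACKING WITH FINITELY MANY GOLD TASKS

In this section $\kappa>1$, so $N\ge9$.

### 4.1 Building blocks

The algorithm draws fresh random signs, one per worker, whenever it decodes a time interval from raw answers. We attach these signs to the interval's left endpoint. A random variable is *supported on* a set of times if it depends only on the weights, labels, noise and random signs at those times.

*Negating worker $i$* means changing the signs of $w_i$, of all $\zeta_{it}$, and of that worker's random signs. This preserves the joint law.

**Lemma 4.1.** *Fix $L,\delta>0$. For all large $\lambda$ and every interval $I\subset[0,\infty)$ of length $L$, the answers in $I$ give an estimate $\hat w_I:I\to\mathbb R^N$ such that, with probability at least $1-\delta$, one of $\pm\hat w_I$ is within $\delta$ of $w$ throughout $I$. Negating worker $i$ negates coordinate $i$ of $\hat w_I$ and preserves the others.*

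PROOF. Almost surely, no three weights vanish together in the closure of $I$. Otherwise, by Hölder continuity, for all large $n$ the three would be at most $n^{-0.4}$ in absolute value at one of $n$ equally spaced points. This has probability $O(n^{-0.2})$.

So the vector $\beta(s)$ with coordinates $\tanh(w_i(s)/2)$ always has at least three nonzero coordinates. Such a vector is determined up to sign by the products $\beta_i\beta_j$, $i\ne j$, because $\beta_i^2=(\beta_i\beta_j)(\beta_i\beta_k)/(\beta_j\beta_k)$ on a nonzero triple.

Split $I$ into $n$ equal cells. On each cell, average the products $Y_{it}Y_{jt}$, and choose $\hat\beta\in[-1,1]^N$ whose products best fit these averages. Given the weights, $Y_{it}Y_{jt}$ has mean $\beta_i\beta_j$. Hence, as $\lambda\to\infty$ and then $n\to\infty$, the averages converge to $\beta_i(s)\beta_j(s)$ uniformly in $s$, in probability. By stationarity this is uniform in the position of $I$.

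By compactness, $\hat\beta$ is then uniformly close to $\pm\beta$ on each cell. Since $|\beta|$ is bounded away from zero on $I$, giving neighboring estimates a positive inner product makes the signs agree. Inverting the hyperbolic tangent gives $\hat w_I$, with infinite values replaced by $0$.

To obtain the symmetry, multiply worker $i$'s answers by that worker's random sign before this procedure, and multiply coordinate $i$ of the output by it afterwards. □

**Lemma 4.2.** *Let $I$ be an interval of length $\ell\ge1$, and let $I'$ be a set at distance at least $G\ell$ from it, where $G\ge2$. The largest correlation between linear functionals of $w_i$ on $I$ and on $I'$ is at most $CG^{d_i-1/2}$. If $I'$ is also an interval of length $\ell$, it is at most $CG^{2d_i-1}$.*

PROOF. Drop the index $i$. For a finitely supported signed measure $\nu$, let $\|\nu\|^2=\mathrm{Var}\int w\,d\nu$. Suppose $\psi$ is supported on an interval of length $O(\ell)$ and $|\psi^{(j)}|\le C_jB\ell^{-j}$ for all $j$. Then $|\hat\psi(\omega)|\le C_kB\ell(1+\ell|\omega|)^{-k}$ for all $k$. Since $1/h$ grows polynomially, Cauchy–Schwarz gives

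$$\Big|\int\psi\,d\nu\Big|\le C\|\nu\|\Big(\int|\hat\psi|^2\frac{|\omega|^{2d}}{h}\Big)^{1/2}\le CB\,\ell^{1/2-d}\|\nu\|. \tag{2}$$

Let $\nu$ live on $I$ and put $F(s)=\int r(s-s')\,d\nu(s')$. Fact 4 gives $|r^{(j)}(s)|\le C_j|s|^{2d-1-j}$. Apply (2) to $r^{(j)}(s-\cdot)$ times a smooth cutoff around $I$. At distance $x\ge\ell$ from $I$, this yields

$$|F^{(j)}(s)|\le C_j\|\nu\|\,\ell^{1/2-d}x^{2d-1-j}.$$

The covariance with a measure $\nu'$ on $I'$ is $\int F\,d\nu'$. Split $F$ smoothly into pieces at distances $x\asymp2^mG\ell$, $m\ge0$, and apply (2) to each piece at scale $x$. Piece $m$ contributes at most $C(2^mG)^{d-1/2}\|\nu\|\|\nu'\|$, and summing gives the first bound. For the second, use a single cutoff of length $O(\ell)$ around $I'$. □

**Corollary 4.1.** *Let $d_i>0$. Let $F_1,\dots,F_n$ be supported on consecutive disjoint intervals of a common length at least $1$, and suppose each changes sign when worker $i$ is negated. Then $\|\sum_jF_j\|_2\le Cn^{1/2+d_i}\max_j\|F_j\|_2$.*

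PROOF. Condition on the labels and on everything belonging to the other workers. Each $F_j$ then has mean zero. Fact 2(a) and Lemma 4.2, followed by Cauchy–Schwarz over the conditioning, give $|\mathbb EF_jF_k|\le C(1+|j-k|)^{2d_i-1}\|F_j\|_2\|F_k\|_2$. Sum over $j$ and $k$. □

Next we construct the test for a join. For an integer $R\ge2$, the *ring* of scale $\ell$ around a time $s$ consists of the times at distance between $\ell$ and $R\ell$ from $s$. Divide each of its two sides into $R-1$ intervals $I$ of length $\ell$. The *ring vector* $(x,y)$ lists $\ell^{-1/2-d_i}\int_Iw_i$ for these intervals and all workers with $d_i>0$. Here $x$ is the left part and $y$ the right part.

**Lemma 4.3.** *There is $C_1$ such that, for every $R$, there are a continuous function $\varphi(x,y)$ and numbers $\ell_0\ge1$ and $\varepsilon_0\in(0,1)$ with these properties.*

*1) $|\varphi|\le\kappa\log R$. The function $\varphi$ is odd in $x$, odd in $y$, and unchanged when all coordinates of one worker change sign.*

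*2) If each coordinate of a random vector is within $\varepsilon_0$ in $L^2$ of a ring vector of scale $\ell\ge\ell_0$, then $\mathbb Ee^{-\varphi}\le C_1R^{-\kappa}$ on that vector.*

PROOF. Fix a worker with $d>0$. By dominated convergence in (1), as $\ell\to\infty$ the sequence $\ell^{-1/2-d}\int_{j\ell}^{(j+1)\ell}w$ converges in law to a stationary Gaussian sequence $\xi_j$. Its spectral density is proportional to

$$\sin^2(\omega/2)\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2-2d}.$$

This has the form in Fact 1 with $a=-d$. So the mutual information between $(\xi_{-R},\dots,\xi_{-1})$ and $(\xi_0,\dots,\xi_{R-1})$ is

$$\tfrac12\log\frac{(\det T_R)^2}{\det T_{2R}}\ge\tfrac12d^2\log R-C.$$

The density is bounded below, so one coordinate has bounded mutual information with all the others. Deleting $\xi_{-1}$ and $\xi_0$ therefore costs only a constant. Summing over workers, the two parts of the limiting ring vector have mutual information $\mathcal I\ge\kappa\log R-C$.

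Let $\pi(x,y)$ be the density of that vector and $\Sigma$ its covariance. Put $\varphi_0=\frac12\log(\pi(x,y)/\pi(x,-y))$. This is a sum of bilinear forms, one per worker. A Gaussian integral gives

$$\mathbb Ee^{-\varphi_0}=\int\sqrt{\pi(x,y)\pi(x,-y)}=\Big(\frac{\det\Sigma}{\det\Sigma_{xx}\det\Sigma_{yy}}\Big)^{1/2}=e^{-\mathcal I}.$$

Let $\varphi$ be $\varphi_0$ clipped to $[-\kappa\log R,\kappa\log R]$. Property 1 holds, and $e^{-\varphi}\le e^{-\varphi_0}+R^{-\kappa}$. As $\ell_0\to\infty$ and $\varepsilon_0\to0$, the vectors in property 2 converge in law to the limiting ring vector. Property 2 follows because $e^{-\varphi}$ is bounded and continuous. □

### 4.2 The CrowdAnchor algorithm

#### 4.2.1 Algorithm

**Parameters.** We fix constants in the following order.

1. Choose $\kappa'\in(1,\kappa)$ and put $b=4\kappa+6$.
2. Choose $q\in(1,4/3]$ with $(b+\kappa')/q>b+1$.
3. Choose a large integer $G$, depending only on $q$ and the model, for the uses of Fact 2(b) below.
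4. Choose $R$ with $C_1R^{-\kappa}\le(GR)^{-\kappa'}$, and take $\varphi,\ell_0,\varepsilon_0$ from Lemma 4.3.
5. Let $M_0$ be a large multiple of $100$. Put $M_k=2^kM_0$, $L_0=\ell_0$ and $L_{k+1}=M_kL_k$.

The task rate $\lambda$ is taken large after all of these.

**Nodes and links.** The level-$k$ *nodes* are the intervals $[jL_k,(j+1)L_k)$, $j\ge0$. For each node $v$, the algorithm computes a vector $\hat S(v)$ that estimates $\int_vw$ up to an unknown sign $o(v)$. We write $S(v)=o(v)\hat S(v)$.

Adjacent nodes $v,v'$ of one level are joined by a *link*. It carries a guess $\sigma$ for $o(v)o(v')$ and a confidence $\gamma\ge0$. The link's *score* is $\Lambda=\gamma$ if the guess is right and $\Lambda=-\gamma$ if it is wrong. The quantities $o$, $S$ and $\Lambda$ appear only in the analysis.

**Level 0.** Apply Lemma 4.1 to each node $v$. Let $\hat S(v)$ be $\int_v\hat w_v$, with each coordinate clipped to a large interval $[-B,B]$. Let $o(v)$ be the sign that brings $\hat w_v$ closest to $w$ in the supremum norm. Throughout, ties between signs go to $+1$.

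For a link, also compute $\hat w_{v\cup v'}$. The guess $\sigma$ is the product of the two signs that best align $\hat w_v$ and $\hat w_{v'}$ with it. The confidence is $\gamma=\log(2M_0^b)$.

**Merging.** Put $M=M_k$, $D=M/100$ and $J=\lfloor\log D/\log(GR)\rfloor$. A *window* consists of $n\in\{M,2M\}$ consecutive level-$k$ nodes, numbered $1,\dots,n$. Link $j$ joins nodes $j$ and $j+1$, and is *central* if $D<j<n-D$.

Around the common endpoint of the two nodes of a central link, place $J$ rings, of scales $G(GR)^mL_k$ for $0\le m<J$. They lie inside the window, and each of their intervals is a union of nodes. Given one vector per node, the *ring sum* is the sum of $\varphi$ over these rings, with sums of node vectors in place of integrals of $w$. Its absolute value is at most $\kappa\log M$.

Algorithm 1 reverses at most one link. Candidate $0$ stands for reversing none, and $\mathrm{dist}$ is cyclic distance modulo $n$.

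**Algorithm 1: Merging a window.**

*Input:* the vectors $\hat S(v)$ and the links $(\sigma_j,\gamma_j)$.

1. Set $\tau(v)\leftarrow\prod_{j<v}\sigma_j$ for each node $v$.
2. For each central link $j$, let $W_j$ be its ring sum on the vectors $\tau(v)\hat S(v)$. For other links, set $W_j\leftarrow0$.
3. Set $c_0\leftarrow0$ and $c_j\leftarrow\gamma_j+W_j$. Let $a^*$ be the first minimizer of $c_a$.
4. If $a^*\ne0$, reverse $\tau(v)$ for all $v>a^*$.
5. Return $\tau$ and the confidence $\gamma=\frac1q\min\{c_a-c_{a^*}:\mathrm{dist}(a,a^*)>2D\}$.

For a level-$(k+1)$ node $V$, merge its children to get $\tau_V$, and set $\hat S(V)=\sum_v\tau_V(v)\hat S(v)$. Define $o(V)$ as the majority value of $\tau_V(v)o(v)$.

For adjacent $V,V'$, also merge the window $V\cup V'$. The new link's guess is the majority value of $\tau_V\tau_{V\cup V'}$ on $V$, times that of $\tau_{V'}\tau_{V\cup V'}$ on $V'$. Its confidence is the least of the three returned confidences.

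By induction, the variables of a node are supported on that node, and those of a link on its two nodes. Also by induction, negating worker $i$ negates $\hat S_i$ and preserves all other coordinates, signs and confidences.

#### 4.2.2 Theoretical analysis

Call a window *good* if, for the returned $\tau$, the product $\tau(v)o(v)$ is constant outside at most $8D$ nodes. Let $\Gamma=\gamma$ for a good window and $\Gamma=-\gamma$ otherwise. Let $W_j^\circ$ be the ring sum of a central link on the correctly signed vectors $S(v)$. We take $M_0\ge100G$, so that $G\le D$.

**Lemma 4.4.** *For every outcome, $q\Gamma$ is at least the minimum of the following quantities:*

*(i) $\Lambda_j+W_j^\circ$, for $j$ central;*

*(ii) $\Lambda_j+\Lambda_{j'}-2\kappa\log M$, for $|j-j'|>G$.*

PROOF. After step 1, $\tau o$ changes sign exactly across the wrong links. Suppose all wrong links are within $G$ of a central link $j$. Then $\tau o$ is constant on each side of its rings. Hence $W_j=W_j^\circ$ if the number of wrong links is even, and $W_j=-W_j^\circ$ if it is odd. Note also that every $c_a$ is at least $-\kappa\log M$.

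*Case 1: some link is wrong, and every wrong link $j$ has a wrong partner $j'$ with $|j-j'|>G$.* Wrong links have nonpositive scores. It therefore suffices to find a wrong $j$ with $q\Gamma\ge-\gamma_j-2\kappa\log M$.

- If a wrong link $j$ has $\mathrm{dist}(j,a^*)>2D$, then $q\gamma\le c_j-c_{a^*}\le\gamma_j+2\kappa\log M$.
- If $\mathrm{dist}(0,a^*)>2D$, then $q\gamma\le-c_{a^*}\le\kappa\log M$.
- Otherwise $a^*$ and all wrong links are within $4D$ of the ends of the window. The window is then good, and $\Gamma\ge0$.

*Case 2: no link is wrong, or all wrong links are within $G$ of one wrong link $j_0$.* Put $a^\circ=j_0$ if the number of wrong links is odd, and $a^\circ=0$ otherwise. Choosing $a^\circ$ would leave at most $2G$ exceptional nodes. So the window is good whenever $\mathrm{dist}(a^*,a^\circ)\le2D$. We claim that

$$q\Gamma\ge c_a-c_{a^\circ}\quad\text{for some $a$ with }\mathrm{dist}(a,a^\circ)>D. \tag{3}$$

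If $\mathrm{dist}(a^*,a^\circ)\le D$, take the minimizer in step 5. If this distance is in $(D,2D]$, take $a=a^*$ and use $\Gamma\ge0$. If it exceeds $2D$, take $a=a^*$ and use $q\gamma\le c_{a^\circ}-c_{a^*}$.

It remains to bound the right side of (3).

- Suppose $a^\circ=0$, so that $a$ is central. If all wrong links are within $G$ of $a$, then $c_a=\gamma_a+W_a^\circ\ge\Lambda_a+W_a^\circ$. Otherwise some wrong $j'$ has $|a-j'|>G$, and $c_a\ge\Lambda_a+\Lambda_{j'}-\kappa\log M$.
- Suppose $a^\circ=j_0$ and $a=0$. Then $j_0$ is central, and $-c_{j_0}=\Lambda_{j_0}+W_{j_0}^\circ$.
- Suppose $a^\circ=j_0$ and $a\ne0$. Then $|a-j_0|>G$, and $c_a-c_{j_0}\ge\Lambda_a+\Lambda_{j_0}-2\kappa\log M$. □

Call a node $V$ of positive level *perfect* if $\tau_V(v)=o(v)o(V)$ for all its children.

**Lemma 4.5.** *If $M_0$ is large enough, and then $\lambda$ is large enough, the following hold for every $k\ge0$.*

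*(A) Every level-$k$ link has $\mathbb Ee^{-\Lambda}\le M_k^{-b}$.*

*(B) For every interval $I$ that is a union of level-$k$ nodes, and every $i$ with $d_i>0$,*

$$\Big\|\sum_{v\subset I}S_i(v)-\int_Iw_i\Big\|_2\le\varepsilon_0|I|^{1/2+d_i}.$$

*(C) Every level-$(k+1)$ node is perfect with probability at least $1-M_k^{-5}$.*

PROOF. The constants $C$ below do not depend on $M_0$, $k$ or $\lambda$.

*Level 0.* A link is right if its three estimates succeed with accuracy $\delta$ and $\sup|w|>2\delta$ on both nodes. For small $\delta$ it is therefore wrong with probability at most $M_0^{-2b}/4$, which gives (A). Taking $B$ large and then $\delta$ small makes $\|S_i(v)-\int_vw_i\|_2$ arbitrarily small. This difference changes sign when worker $i$ is negated. So Corollary 4.1 gives (B), with $\varepsilon_0/2$ in place of $\varepsilon_0$.

Now assume (A) and (B) at level $k$, and write $M=M_k$.

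*Proof of (C).* If all links inside a node have $\Lambda_j>\kappa\log M$, then all are right and $a^*=0$, so the node is perfect. By Markov's inequality, this fails with probability at most $M^{1+\kappa-b}\le M^{-5}$.

*Proof of (A) at level $k+1$.* Regard the two nodes of a central link as ring $-1$. In units of $L_k$, ring $m$ lies within radius $(GR)^{m+1}$. Ring $m'>m$ starts at a radius at least $G^{m'-m}$ times as large. By Lemma 4.2, their largest correlation is at most $CG^{-(m'-m)(1/2-\max_id_i)}$. For large $G$, independently of $R$, Fact 2(b) thus applies to the link and all its rings. It also applies to any two links, or two nodes, whose indices differ by more than $G$.

By (B) and Lemma 4.3, each ring has $\mathbb Ee^{-\varphi}\le(GR)^{-\kappa'}$ on the vectors $S(v)$. Hence

$$\mathbb Ee^{-(\Lambda_j+W_j^\circ)/q}\le\big(M^{-b}(GR)^{-\kappa'J}\big)^{1/q}\le CM^{-(b+\kappa')/q}.$$

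Likewise $\mathbb Ee^{-(\Lambda_j+\Lambda_{j'})/q}\le M^{-2b/q}$ when $|j-j'|>G$. Lemma 4.4 now gives

$$\mathbb Ee^{-\Gamma}\le CM^{1-(b+\kappa')/q}+CM^{2+2\kappa-2b/q}.$$

Both exponents are strictly below $-b$. So the right side is at most $\frac13(2M)^{-b}$ when $M_0$ is large.

A new link uses three windows. If all three are good, its guess is right, since $16D<M/2$. Then $\Lambda$ is the least of the three values of $\Gamma$. If one window is not good, $\Lambda$ is at least that window's $\Gamma$. In both cases $e^{-\Lambda}$ is at most the sum of the three values of $e^{-\Gamma}$. This proves (A), because $M_{k+1}=2M$.

*Proof of (B) at level $k+1$.* Put $\Delta(V)=S_i(V)-\sum_{v\subset V}S_i(v)$ and $F_v=|S_i(v)|/L_k^{1/2+d_i}$. Since $h_i$ is bounded, $\mathrm{Var}\int_Iw_i\le C|I|^{1+2d_i}$. So (B) gives $\mathbb EF_v^2\le C$. With $F_v'=F_v\mathbf 1\{F_v>M\}$, we have

$$|\Delta(V)|\le2L_k^{1/2+d_i}\Big(M^2\,\mathbf 1\{V\text{ is not perfect}\}+\sum_{v\subset V}F_v'\Big).$$

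The first term in parentheses has second moment at most $1$, by (C). In $\mathbb E(\sum_vF_v')^2$, the pairs with $|v-v'|\le G$ contribute at most $CM$. For any other pair, Fact 2(b) and $q\le4/3$ give

$$\mathbb EF_v'F_{v'}'\le\|F_v'\|_{4/3}\|F_{v'}'\|_{4/3}\le C/M,$$

because $\mathbb E(F_v')^{4/3}\le M^{-2/3}\,\mathbb EF_v^2$. Therefore

$$\|\Delta(V)\|_2\le CM^{1/2}L_k^{1/2+d_i}=CM_k^{-d_i}L_{k+1}^{1/2+d_i}.$$

The variable $\Delta(V)$ is supported on $V$ and changes sign when worker $i$ is negated. By Corollary 4.1, passing to level $k+1$ adds at most $CM_k^{-d_i}$ to the constant in (B). For large $M_0$, these additions total at most $\varepsilon_0/2$ over all levels. □

**Proof of Theorem 3.1.** Put $s_0=2L_0$ and let $s=t/\lambda\ge s_0$. Let $k^*$ be the largest level with $L_{k^*}\le s$. For $k\le k^*$, let $u_k$ and $v_k$ be the first and last level-$k$ nodes contained in $[0,s]$.

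Walk up from $u_0$ through $u_1,\dots,u_{k^*}$, and then along fewer than $M_{k^*}$ links to $v_{k^*}$. For $k=k^*-1,\dots,0$, step from $v_{k+1}$ to its last child, and follow fewer than $M_k$ links to $v_k$. Multiply the signs $\tau$ and $\sigma$ met on the way. If the visited nodes $u_k,v_k$ of positive level are perfect and the links are right, the product is $o(u_0)o(v_0)$. By Lemma 4.5, this fails with probability at most

$$\sum_{k\ge0}\big(2M_k^{-5}+M_k^{1-b}\big).$$

For large $M_0$ this is below $\varepsilon/4$, whatever $t$ is.

The gold tasks determine $o(u_0)$. When $g$ is large and $g/\lambda$ is small, the average of the vectors $(Z_tY_{it})_i$ over $t\le g$ is close in probability to $\beta(0)=(\tanh(w_i(0)/2))_i$. Moreover $\langle w(0),\beta(0)\rangle>0$ almost surely. So for small $\delta$, the inner product of this average with $\hat w_{u_0}(0)$ has sign $o(u_0)$, except with probability $\varepsilon/4$. The choice of $g$ depends only on $\varepsilon$ and the law of $w(0)$.

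The algorithm now has a guess for $o(v_0)$. It applies Lemma 4.1 to $[s-2L_0,s]$, which contains $v_0$, and aligns the result with the signed estimate on $v_0$. For small $\delta$, this estimates $w(s)$ within $\delta$, with further failure probability at most $\varepsilon/4$. The estimates of the $p_i^t$ follow.

Finally, it votes with the estimated weights. When they are within $\delta$ of $w(s)$, the vote differs from the oracle's only if $|\langle w(s),y\rangle|\le N\delta$ for some $y\in\{-1,1\}^N$. For small $\delta$ this has probability at most $\varepsilon/4$. Only answers given by time $s$ were used. □

## 5. NECESSITY OF GOLD TASKS AT A POSITIVE RATE

In this section $\kappa<1$ and $\lambda$ is fixed.

### 5.1 A stronger requester

Call a centered stationary Gaussian sequence *regular with exponent $d$* if its spectral density is $|2\sin(\omega/2)|^{-2d}$ times a smooth positive function.

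The sequence $w_i(t/\lambda)$ has a spectral density $f$ proportional to

$$\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2d_i}\,h_i(\lambda(\omega+2\pi k)).$$

This is smooth and positive away from $0$ on the circle. Let $f_0$ be the part with $k=0$. Take an even smooth cutoff $0\le\chi\le1$, supported in $(-\pi,\pi)$ and equal to $1$ near $0$. Then

$$f=\big[\chi f_0+(1-\chi)f/2\big]+\big[\chi(f-f_0)+(1-\chi)f/2\big].$$

So $w_i(t/\lambda)$ can be realized as the sum of two independent regular sequences, with exponents $d_i$ and $0$. Collect all $2N$ sequences into a vector sequence $X=(X_t)_{t\in\mathbb Z}$, with law $P$. Half the sum of their squared exponents is still $\kappa$.

Extend the labels to all $t\in\mathbb Z$, and reveal every $Z_tX_t$ to the requester. The logistic noise is symmetric, so the answers can be simulated from this data. It suffices to prove Theorem 3.2 for this stronger requester.

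### 5.2 Cutting the process

We give the definitions for one regular sequence, with density $f$ and exponent $d$. For the vector sequence, the forms $H$ below are summed over coordinates and the constants $z$ are multiplied.

Let $K$ and $Q$ be the Toeplitz kernels of $f$ and $1/f$, normalized so that $K$ is the covariance. Subscripts denote principal submatrices. Put $\theta=d$ if $d>0$, and $\theta=1/4$ if $d=0$. Fact 4, or smoothness when $d=0$, gives

$$|K(k)|\le C(1+|k|)^{2\theta-1},\qquad |Q(k)|\le C(1+|k|)^{-1-2\theta}. \tag{4}$$

The sequence $U=QX$ has covariance $Q$, and $\mathrm{Cov}(U_s,X_t)=\mathbf 1\{s=t\}$.

For disjoint sets $F,F'\subset\mathbb Z$, one of them finite, let

$$H(F,F')=\sum_{s\in F,\ t\in F'}Q(s-t)X_sX_t.$$

Let $\Pi$ be a partition of $\mathbb Z$ into finite blocks $B_1,\dots,B_m$, with union $S$, and the outer block $O=\mathbb Z\setminus S$. Let $H_\Pi$ be the sum of $H$ over unordered pairs of distinct blocks. Define

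$$z_\Pi=\mathbb Ee^{H_\Pi},\qquad d\mu_\Pi=z_\Pi^{-1}e^{H_\Pi}\,dP.$$

**Lemma 5.1.** *We have $z_\Pi=(\det K_S\prod_j\det Q_{B_j})^{-1/2}$. Under $\mu_\Pi$, the sequence is centered Gaussian, its blocks are independent, and $X_{B_j}$ has covariance $Q_{B_j}^{-1}$. Each block, including $O$, has covariance at most its covariance under $P$, in the semidefinite order.*

PROOF. Write $X_S=Q_S^{-1}U_S+\xi$, where $\xi=-Q_S^{-1}Q_{S,O}X_O$. The vector $U_S$ is independent of $X_O$. So given $X_O$, the vector $X_S$ is normal with mean $\xi$ and covariance $Q_S^{-1}$. Also $\mathrm{Cov}\,\xi=K_S-Q_S^{-1}$.

Multiplying the conditional density of $X_S$ by $e^{H_\Pi}$ cancels all terms that involve two blocks. What remains is

$$(2\pi)^{-|S|/2}(\det Q_S)^{1/2}\exp\Big(-\tfrac12\sum_jx_{B_j}^\top Q_{B_j}x_{B_j}\Big)\exp\big(-\tfrac12\xi^\top Q_S\xi\big).$$

The last factor has expectation $\det(Q_SK_S)^{-1/2}$. This gives $z_\Pi$, the independence, and the laws of the finite blocks.

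The matrix $Q_{B_j}^{-1}$ is a conditional covariance under $P$, so it is at most $K_{B_j}$. The law of $X_O$ is reweighted by the exponential of a nonpositive quadratic form, which can only reduce its covariance. □

**Lemma 5.2.** *Let $I$ be a finite interval inside one block of $\Pi$, and let $F$ be a subset of another block. Under $\mu_\Pi$, the form $H(I,F)$ has mean zero and variance at most $C\sum_{s\in I}1/\delta_s$, where $\delta_s$ is the distance from $s$ to $F$. The constant depends only on the spectral densities.*

PROOF. The mean is zero by independence. By the covariance comparison in Lemma 5.1, the variance is at most

$$\sum_{s,s'\in I}|K(s-s')|\sum_{t,t'\in F}|Q(s-t)|\,|Q(s'-t')|\,|K(t-t')|.$$

By symmetry we may restrict to $\delta_s\le\delta_{s'}$, at the cost of a factor $2$. For fixed $t$, split the sum over $t'$ according to whether $|t-t'|\le\delta_{s'}$. By (4), each part of $\sum_{t'}|Q(s'-t')||K(t-t')|$ is at most $C/\delta_{s'}$. Also $\sum_t|Q(s-t)|\le C\delta_s^{-2\theta}$. It thus suffices to show, for each $s'$, that

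$$\sum_{s\in I:\ \delta_s\le\delta_{s'}}\delta_s^{-2\theta}\,|K(s-s')|\le C.$$

Each value of $\delta_s$ occurs at most twice on $I$. Terms with $\delta_s\le\delta_{s'}/2$ have $|s-s'|\ge\delta_{s'}/2$, so they total at most $C\delta_{s'}^{1-2\theta}\delta_{s'}^{2\theta-1}$. There are at most $2\delta_{s'}$ other terms, and they total at most $C\delta_{s'}^{-2\theta}\delta_{s'}^{2\theta}$. □

### 5.3 Hiding the cuts

We return to the vector sequence. For a finite interval $A$, write $H_A$, $z_A$ and $\mu_A$ for the partition $\{A,A^c\}$, and put $\Phi_A=d\mu_A/dP$.

Let $\eta$ be the reciprocal of a large integer, fixed in the proof below. Let $n$ range over the multiples of $1/\eta$, and put $m=\eta n$. Let $\mathcal A_n$ consist of the $m^2$ intervals with left endpoint in $(-n-m,-n]$ and right endpoint in $[n,n+m)$. Define

$$\bar\Phi_n=m^{-2}\sum_{A\in\mathcal A_n}\Phi_A .$$

**Lemma 5.3.** *The densities $\bar\Phi_n$ are uniformly integrable under $P$.*

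PROOF. The quantity $\mathbb E[\bar\Phi_n\mathbf 1\{\bar\Phi_n>e^{2y}\}]$ is the average of $\mu_A(\bar\Phi_n>e^{2y})$ over $A\in\mathcal A_n$. We fix $A$ and show that this probability is $O(1/y)$ for $y\ge1$, uniformly in $n$ and $A$.

*Two intervals.* For $A'\in\mathcal A_n$, put $B=A\cap A'$ and $O=(A\cup A')^c$. Let $E$ and $E'$ be the left and right gaps between $B$ and $O$, which may be empty. Let $\Pi=\{B,E,E',O\}$. Counting how often each pair of blocks is separated gives

$$H_A+H_{A'}=H_\Pi+H(B,O)\pm H(E,E'). \tag{5}$$

By Lemma 5.1, each coordinate contributes to $z_\Pi/(z_Az_{A'})$ the factor

$$\Big(\frac{\det K_A\,\det Q_A\,\det K_{A'}\,\det Q_{A'}}{\det K_{A\cup A'}\,\det Q_B\,\det Q_E\,\det Q_{E'}}\Big)^{1/2}.$$

All these matrices are Toeplitz, so Fact 1 applies with $a=\pm d$. The exponential factors cancel, since $|A\cup A'|=|B|+|E|+|E'|$. The sets $A$, $A'$, $A\cup A'$ and $B$ have sizes between $2n$ and $4n$. Multiplying over coordinates,

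$$\frac{z_\Pi}{z_Az_{A'}}\le C\Big(\frac{n^2}{(1+|E|)(1+|E'|)}\Big)^{\kappa}. \tag{6}$$

*Classes.* Classify each endpoint of $A'$ by its displacement from the corresponding endpoint of $A$. Record whether the displacement is zero. If it is not, record its sign and the range $[(1+\eta)^j,(1+\eta)^{j+1})$ that contains its size. This divides $\mathcal A_n$ into classes.

In a class $c$, take the member for which both gaps are largest, and call its blocks $B_c,E_c,E_c',O_c$. Define

$$H_c=H(B_c,O_c),\qquad x_c=\log\frac{m^2}{(1+|E_c|)(1+|E_c'|)}\ \ge0.$$

The class has at most $m^2e^{-x_c}$ members. At most $C_\eta(1+j)^2$ classes have $x_c<j+1$.

For $A'$ in the class we have $B_c\subset B$ and $O_c\subset O$, so

$$H(B,O)-H_c=H(B\setminus B_c,\,O)+H(O\setminus O_c,\,B_c).$$

The sets $B\setminus B_c$ and $O\setminus O_c$ consist of at most two intervals each. Each such interval has size at most $\eta$ times its distance from the other argument of $H$. The same holds for $E$ in $H(E,E')$. By Lemma 5.2, the form $H(B,O)-H_c\pm H(E,E')$ has mean zero and variance at most $C\eta$ under $\mu_\Pi$.

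Fix $\eta$ so that this variance is at most $1/8$. From now on, constants may depend on $\eta$. By (5), (6) and Fact 3,

$$\mathbb E_{\mu_A}\big[\Phi_{A'}e^{-H_c}\big]=\frac{z_\Pi}{z_Az_{A'}}\,\mathbb E_{\mu_\Pi}e^{H(B,O)-H_c\pm H(E,E')}\le Ce^{\kappa x_c}. \tag{7}$$

*Truncation.* Put $\delta=(1-\kappa)/2>0$. Let $\mathcal E$ be the event that $H_c\le\delta x_c+y$ for every class. Summing (7) over $A'$ gives

$$\mathbb E_{\mu_A}[\bar\Phi_n\mathbf 1_{\mathcal E}]\le C\sum_ce^{-x_c}\,e^{\kappa x_c}\,e^{\delta x_c+y}=Ce^y\sum_ce^{-\delta x_c}\le Ce^y.$$

Since $B_c\subset A$ and $O_c\subset A^c$, Lemma 5.2 also applies to $H_c$ under $\mu_A$. It gives mean zero and variance at most $C(1+x_c)$. By the eighth moment bound in Fact 3,

$$\mu_A(\mathcal E^c)\le C\sum_{j\ge0}\frac{(1+j)^2(1+j)^4}{(\delta j+y)^8}\le\frac Cy .$$

Markov's inequality now yields $\mu_A(\bar\Phi_n>e^{2y})\le C/y+Ce^{-y}$. □

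**Lemma 5.4.** *For every $\varepsilon>0$, some finite mixture of laws $\mu_A$, with $0\in A$ for each, is within $\varepsilon/2$ of $P$ in total variation.*

PROOF. Consider one coordinate. Under $\mu_A$, the covariance of $X_A$ is $Q_A^{-1}$. This is also the covariance, under $P$, of the projection of $X_A$ onto the span of $U_A$.

The variables $U_t$ span the whole Gaussian space of $X$. Indeed, in the spectral representation on $L^2(f)$, a function orthogonal to every $U_t$ has all its Fourier coefficients zero. It is integrable because $f$ is bounded below, so it vanishes.

Hence, on any fixed finite set of times, the covariance under $\mu_A$ tends to $K$ as $n\to\infty$, uniformly over $A\in\mathcal A_n$. It follows that $\mathbb E[\bar\Phi_nF]\to\mathbb EF$ for every bounded function $F$ of finitely many $X_t$. By Lemma 5.3, this extends to all bounded measurable $F$.

Thus $\bar\Phi_n\to1$ weakly in $L^1(P)$. By Mazur's lemma, finite convex combinations of the $\bar\Phi_n$ converge to $1$ in norm. □

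**Proof of Theorem 3.2.** Take the mixture from Lemma 5.4, and choose $n_0$ so that all its intervals lie in $[-n_0,n_0]$. Consider any estimator of $Z_0$ that sees all $Z_tX_t$ and all labels with $|t|>n_0$.

Suppose $X$ has law $\mu_A$. Negate both $X_t$ and $Z_t$ for all $t\in A$. By Lemma 5.1, this preserves the joint law. It leaves the observations unchanged and reverses $Z_0$. So the estimator errs with probability exactly $1/2$. The same is true under the mixture, and under $P$ the error is therefore at least $1/2-\varepsilon/2$. By stationarity, this holds with any task in place of task $0$.

Now take an algorithm that makes at most $\alpha T$ adaptive queries. For each $t$, modify it so that it stops and guesses $Z_t=1$ just before its first query within distance $n_0$ of $t$. The modified algorithm is an estimator of the kind just considered. It agrees with the original on task $t$ unless such a query occurs, and in every run this affects at most $(2n_0+1)\alpha T$ tasks.

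The original algorithm thus makes at least $(1/2-\varepsilon/2)T-(2n_0+1)\alpha T$ errors in expectation. Take $\alpha=\varepsilon/(4n_0+2)$. □

## 6. RELATED WORK

Estimating error rates without true labels goes back to Dawid and Skene [7]. Karger et al. [13] and Bonald and Combes [5] give guarantees for fixed error rates, assuming a crowd that is better than random on average. Recovering reliabilities from triples of workers, as in Lemma 4.1, is a standard device in this literature [5].

The closest works to ours concern changing workers. Donmez et al. [8] track accuracies by sequential Bayesian estimation. Jung et al. [12] predict correctness with a latent autoregressive model. Qiu et al. [18] combine ARMA prediction with answer reversal and periodic gold tests, but do not analyze how many tests are needed. Mazzetto et al. [16] prove guarantees under general drift for sources that remain better than random. Our drift model is narrower than theirs, but it lets any set of workers be malicious at a given time. We know of no earlier theorem that decides whether gold testing must continue in that situation.

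The count in Section 2 resembles Thouless's argument for one-dimensional magnets with inverse-square interactions [20]. The corresponding threshold for long-range percolation is due to Newman and Schulman [17] and Aizenman and Newman [2]. Duminil-Copin et al. [9] give a short renormalization proof, and our separation of one fault from two distant faults follows that tradition. Abbe et al. [1] use multi-scale decoding for synchronization on grids. In these percolation and synchronization models the randomness on different edges is independent, whereas our requester must extract all evidence from $N$ dependent sample paths. Garban and Sepúlveda [10] prove a reconstruction transition of a related kind, for a planar Gaussian free field observed modulo a period.

Several other ideas are borrowed. It is known that the mutual information between past and future can diverge under long memory [14], and the coefficient $d^2/2$ comes from the Toeplitz asymptotics in [22]. Propagating Bhattacharyya-type bounds through a recursion is familiar from polar codes [3], and reversing a single doubtful position recalls Wagner decoding [19]. The change of measure and truncation in Lemma 5.3 adapt a method from branching processes [15] and Gaussian multiplicative chaos [4].

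## 7. CONCLUSION

For a fixed panel of independent workers with zero-mean Gaussian fractional ARMA drift, the need for gold tasks changes at $\sum_id_i^2=2$. Below this value, a positive fraction of tasks must be gold to keep any fixed advantage over guessing. Above it, with known parameters and a high enough task rate, a finite initial calibration keeps the requester near oracle accuracy forever.

We have not settled the case $\sum_id_i^2=2$, nor what happens above the threshold at low task rates. Our proofs give no useful numerical values for $\lambda_0$ or $\alpha$. Natural next steps are to learn the memory exponents from unlabeled answers and to let the panel change over time.
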